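# Learning Service Modes under General Demand: The Number of Speeds Sets the Worst-Case Regret Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider that adopts new service modes must learn their quality while running its queue. We determine the cost of this learning, up to a logarithmic factor, without assuming stationarity or stability. A single server switches preemptively among $K$ exponential modes with known, distinct rates and unknown mean rewards, and pays a linear holding cost $c$. At most $n$ jobs arrive according to an arbitrary exogenous process of known law, and all are served. Regret is measured against the optimal dynamic policy. For $c$ at most a quarter of the slowest rate, the minimax regret over all such arrival laws is
$$\tilde\Theta\big(\sqrt n+c^{-\alpha}\min\{1,cn\}^{3\alpha-1}\big),\qquad \alpha=\frac{2K-2}{3K-2},$$
with constants that depend only on the service rates. The rate peaks at $c\asymp1/n$, the usual large-system scaling. There it is $n^{1/2}$ for two modes, $n^{4/7}$ for three and $n^{3/5}$ for four, and the exponent tends to $2/3$. The upper bound rests on a new structural fact: optimal thresholds are Hölder continuous in the rewards, with exponent $1/(K-1)$ and up to rounding, uniformly over arrival laws. The lower bound for $K\ge3$ uses non-Poisson demand with nested forecast revisions.

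## 1 Introduction

Slower service is often better service, but how much better is rarely known when a new workflow is introduced. Xing, Hu, Kalvit and Sarhangian [17] formalized this problem for AI-assisted services. For two modes and stationary Poisson arrivals, they showed that an Upper Confidence Bound (UCB) algorithm has regret $\tilde O(\sqrt T)$. Their analysis needs the queue to regenerate, and their bound hides its dependence on the load and the holding cost. In practice, demand surges, forecasts change, and one backlog can last a whole shift. The right speed for the present then depends on the quality of modes that will only be worth using much later. Is learning in such a queue still as easy as a bandit problem?

We answer this question for a single server with exponential modes of known rates, a linear holding cost $c$, and any exogenous arrival process of known law with at most $n$ jobs. With two modes the answer is yes: regret $\tilde O(\sqrt n)$ is achievable uniformly in the arrival law and in $c$. With $K\ge3$ modes the answer is no. The worst-case regret is $\tilde\Theta(n^{(2K-2)/(3K-2)})$, so every additional speed raises the exponent. We first study the full-information problem and bound how far an error in the rewards can move the optimal thresholds. We then give a lower bound and a matching algorithm, which samples modes ahead of need and afterwards acts optimistically. In place of regenerative cycles, our analysis compares the algorithm with a coupled queue run by the optimal policy.

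**Related work.** First, monotone policies are classical in service rate control [16, 9], including under Markov-modulated arrivals [12]. They are commonly derived by propagating convexity through the Bellman equation [11]. We use the same style of induction, but we need a quantitative lower bound on the convexity. The observation that monotonicity and translation invariance imply nonexpansiveness, used in Lemma 1, is due to [7].

Second, learning in stationary queues has been studied for admission control [6], speed control [1], and assignment with unknown payoffs [10]. Besides [17], the closest result is that of Chen, Hong and Liu [4], who obtain tight square-root regret for threshold pricing with many prices, using regeneration and a stability margin. Choi, Bae and Lee [5] compete with a finite-horizon optimum for terminal queue length, under i.i.d. arrivals and load below one. To our knowledge, no earlier work gives minimax rates for service mode control under general arrival laws. Demand predictions have been used in the related setting of bandits with knapsacks [15].

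Third, finite partial monitoring games admit no minimax exponent strictly between $1/2$ and $2/3$ [3]. Lattimore [13] obtains intermediate exponents, including $4/7$, for infinite outcome spaces or a different notion of regret. Ours arise from queueing dynamics under the usual notion. Our algorithm borrows successive elimination [8] and optimism [2], and the testing step of our lower bound is standard [14].

## 2 Model and Problem Formulation

A single server works whenever jobs are present. Each job costs $c>0$ per unit of time in the system.

**Service modalities.** There are $K\ge2$ modes with known exponential rates $0<\mu_1<\dots<\mu_K$, and switching is preemptive. We choose the time unit so that $\mu_K\le1/2$. A completion in mode $a$ yields an observed reward with unknown mean $r_a\in[0,1]$. Rewards are independent and 1-sub-Gaussian. An empty system is said to be in mode $0$, with $\mu_0=r_0=0$. Put $d_j=\mu_{j+1}-\mu_j$ for $0\le j<K$, and $\delta=\min_jd_j$. The letters $C$ and $\kappa$ denote positive constants that depend only on $(\mu_1,\dots,\mu_K)$ and may change from line to line.

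**Demand.** At most $n\ge2$ jobs arrive, possibly in batches. Arrivals are adapted to a filtration $(\mathcal G_s)_{s\ge0}$, which may also carry forecasts and other news. The controller observes this information and knows its law. Demand is independent of the service and reward randomness and is unaffected by the control. Nothing else is assumed. Examples include the first $n$ arrivals of a time-varying, Markov-modulated or self-exciting Poisson process, at any load.

**Policies.** A policy chooses modes in a non-anticipating and possibly randomized way. We use the standard uniformization. An independent rate-one Poisson clock produces ticks $t=1,2,\dots$, each with an independent uniform mark. The job in service leaves at a tick if the mark is at most the rate of the chosen mode. The controller sees the ticks, but chooses before seeing the mark. This gives it no extra power, since it could simulate the ticks that cause no departure.

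**Objective.** With $Q(s)$ the number of jobs in the system at time $s$, define
$$\mathtt{VAL}(\pi)=\mathbb E\Big[\text{total reward}-c\int_0^\infty Q(s)\,ds\Big],\qquad \mathtt{Regret}_\pi=\sup_{\pi'}\mathtt{VAL}(\pi')-\mathtt{VAL}(\pi).$$
The supremum is over policies that know $r$. Both sides have the same demand information, so regret measures only the cost of not knowing the rewards. Whereas [17] stops at a fixed time and compares with a long-run average, we serve every job and compare with the exact optimum.

## 3 Full Information Setting

Let $A_t$ be the number of arrivals by tick $t$, let $Q_t$ be the queue just before that tick, and let $a_t$ be the mode used. Tick $0$ denotes time $0$. Then $\mathtt{VAL}=\mathbb E\sum_{t\ge1}(\mu_{a_t}r_{a_t}-cQ_t)$.

If removing a job is worth $x$, the best attainable payoff rate is
$$\Phi_b(x)=\max_{0\le a\le K}\mu_a(r_a+x)=\sum_{j=0}^{K-1}d_j(x-b_j)^+ .$$
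Here the *breakpoint* $b_j$ is where the right slope first exceeds $\mu_j$:
$$b_j(r)=\min_{i>j}\ \max_{0\le h\le j}\ \frac{\mu_hr_h-\mu_ir_i}{\mu_i-\mu_h}.$$
Thus $-\max_ar_a=b_0\le\dots\le b_{K-1}$, and
$$b(0)=0,\qquad \|b(r)-b(r')\|_\infty\le\|r-r'\|_\infty/\delta.\tag{1}$$

We truncate the problem at a distant tick $T$, with terminal value $V_T(q)=-\sum_{i=1}^q(b_0+ci)$. Every policy's queue is pathwise at most the queue under mode 1, for which $\mathbb E\sum_tQ_t\le n^2/\mu_1$. We may therefore fix $T$ so that truncation changes $\mathtt{VAL}$ by at most 1 for all policies and all $r$. No bound below depends on $T$.

Let $V_t(q)$ be the optimal value with $q$ jobs just after tick $t$. It also depends on the demand information at that tick. Define the *price* $p_t(q)=V_t(q-1)-V_t(q)$ for $q\ge1$, and set $p_t(0)=b_0$. Write $q'=q+A_t-A_{t-1}$, and let $\mathbb E_{t-1}$ condition on the history through tick $t-1$. The Bellman equation is
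$$V_{t-1}(q)=\mathbb E_{t-1}\big[V_t(q')-cq'+\Phi_b(p_t(q'))\big].\tag{2}$$
Taking differences gives, for $q\ge1$,
$$p_{t-1}(q)=c+\mathbb E_{t-1}F_b\big(p_t(q'),p_t(q'-1)\big),\qquad F_b(x,y)=x-\Phi_b(x)+\Phi_b(y).\tag{3}$$
These recursions define $V^b$ and $p^b$ for any nondecreasing vector $b\in\mathbb R^K$.

**Lemma 1 (Basic properties of prices).**

*(i) The price $p^b_t(q)$ is nondecreasing in $q$, and $b_0+cq\le p_t^b(q)\le b_0+c(q+n-A_t)/\mu_1$.*

*(ii) Adding a constant to all breakpoints adds it to all prices. Moreover, $|p_t^b(q)-p_t^{\tilde b}(q)|\le\|b-\tilde b\|_\infty$.*

Since prices are at least $b_0$, idling is never needed to attain the maximum in (2). An optimal mode for $q\ge1$ is
$$a_t^b(q)=\#\{j:\ b_j\le p^b_t(q)\}.$$
This is a threshold rule whose thresholds move with the demand information. They are sensitive to $b$ wherever the price is nearly flat in $q$. The next lemma limits this flatness.

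**Lemma 2 (Growth of prices).** *Let $G>0$ with $b_{K-1}-b_0\le G$, let $0<\rho\le1$, and let $D$ be an integer with $cD\ge2\rho G/\mu_1$. For all $0\le j<K$, $t\le T$ and $q\ge0$,*
$$p_t^b(q)\le b_j+cD/2\quad\Longrightarrow\quad p_t^b\big(q+(j+1)D\big)-p_t^b(q)\ge\rho^{j+1}G/\mu_1 .$$

**Proposition 1 (Hölder stability of thresholds).** *Let $b,\tilde b$ be nondecreasing, with $b_{K-1}-b_0\le G$ and $\|b-\tilde b\|_\infty\le\eta$, where $0<\eta\le G/4$. Put*
$$M=(K-1)\Big\lceil\frac{2G}{\mu_1c}\Big(\frac{4\eta}{G}\Big)^{1/(K-1)}\Big\rceil .$$
*Then $a_t^b(q+M)\ge a_t^{\tilde b}(q)$ for all $t\le T$ and $q\ge1$.*

Appendix A proves these three statements.

## 4 Online Learning Setting: The Minimax Rate

We now let $r$ be unknown. Define
$$\alpha=\frac{2K-2}{3K-2},\qquad H=\min\{n,1/c\},\qquad g=cH,\qquad S=g^2H,$$
$$\Psi=S^\alpha/g=c^{-\alpha}\min\{1,cn\}^{3\alpha-1}.$$
Informally, $H$ is the relevant planning horizon and $g$ is the range of prices over it.

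**Theorem 1 (Lower bound).** *Fix any service rates as in Section 2, any $n\ge2$ and any $0<c\le\mu_1/4$. There is a demand law with at most $n$ jobs under which every policy $\pi$ has $\mathtt{Regret}_\pi\ge\kappa(\sqrt n+\Psi)$ for some Bernoulli rewards.*

Algorithm 1 attains this bound up to a logarithm. It first samples every mode that might matter later, pausing whenever congestion makes the fastest mode optimal for all $r$. It then follows the optimal policy for its upper confidence bounds.

---

**Algorithm 1** Advance sampling followed by UCB

- **Input:** Service rates, demand law, $n$ and $c$.
- **Compute:** The prices $p^0$ for $b=0$, and
$$R=\frac{2cn}{\mu_1},\qquad w(k)=\sqrt{\frac{2\log(2Kn^2)}{k}},\qquad m=\big\lceil g^{-2}\max\{1,S\}^\alpha\log(2Kn^2)\big\rceil .$$
- **Initialize:** $N_a=0$, $l_a=0$ and $u_a=1$ for $a=1,\dots,K$. Call mode $a$ *pending* while $N_a<m$ and $u_a>\max_il_i-R$.
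- **For each tick $t\le T$ with $Q_t\ge1$:**
  - *Phase 1 (some mode is pending).* If $p_t^0(Q_t)\ge2/\delta$, use mode $K$. Otherwise use a pending mode with the smallest $N_a$.
  - *Phase 2 (no mode is pending).* Use mode $a_t^{b(u)}(Q_t)$.
  - After a completion in mode $a$, increase $N_a$ by one and update the sample mean $\hat r_a$. Set $l_a\leftarrow\max\{l_a,\hat r_a-w(N_a)\}$ and $u_a\leftarrow(\min\{u_a,\hat r_a+w(N_a)\})^+$.
- **After tick $T$:** Use mode $K$.

---

**Theorem 2 (Upper bound).** *For every $c>0$, every demand law with at most $n$ jobs, and all rewards as in Section 2, Algorithm 1 has regret at most $C\big(\sqrt{n\log n}+\Psi\log n\big)$.*

Appendices B and C prove the two theorems. We always have $\Psi\le n^\alpha$, and $\Psi\asymp n^\alpha$ at $c=\mu_1/(4n)$. This gives the following consequence.

**Corollary 1 (One exponent for each number of speeds).** *For any $K\ge2$ distinct rates, the minimax regret, maximized over holding costs and over demand laws with at most $n$ jobs, lies between $\kappa n^{(2K-2)/(3K-2)}$ and $Cn^{(2K-2)/(3K-2)}\log n$.*

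**When the queue is harder than a bandit.** For $K=2$ we have $\Psi\le\sqrt n$, so square-root regret holds uniformly in load, arrival law and holding cost. For $K\ge3$, the term $\Psi$ exceeds $\sqrt n$ exactly when $n^{-3/2}<c<n^{-1/(2\alpha)}$. Any fixed $c$ therefore gives square-root regret as $n\to\infty$, without stability. The hardest case is $c\asymp1/n$. After a change of time unit, this is a system whose volume and service rates both grow like $n$ while the hourly cost of waiting stays fixed.

**Intuition for the exponent.** Take $c\ge1/n$. The price of a marginal job drifts down at rate $c$. It can hover at a breakpoint for a time $D$ if, with probability about $cD$, news sends it to the next breakpoint below. Nesting this device flattens the price by another factor $cD$ for each additional speed. A reward error $\varepsilon$ can then misdirect $D\approx\varepsilon^{1/(K-1)}/c$ jobs, at a cost of $\varepsilon$ each. Removing the error requires $\varepsilon^{-2}$ samples of a mode that is currently too slow. The two costs balance at $c^{-\alpha}$.

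**Scope.** The results are statistical: Algorithm 1 solves (2), and we make no claim about its running time. Our constants depend on the rates, and hence on $K$. The hard instances for $K\ge3$ use batches and forecast revisions, and we do not claim the lower bound for Poisson demand.

## Appendix A: Proofs for Section 3

The function $F_b$ is nondecreasing in both arguments. For $b_0\le y\le x$ it satisfies
$$y\le F_b(x,y)\le x-\mu_1(x-y).\tag{4}$$

**Proof of Lemma 1.** We use backward induction on $t$. The claims are clear at $t=T$, and the bounds are clear at $q=0$.

For (i), monotonicity and the lower bound follow from (3) and (4). For the upper bound at $(t-1,q)$ with $q\ge1$, put $x=b_0+c(q+n-A_{t-1})/\mu_1$. The two arguments of $F_b$ in (3) are at most $x$ and $x-c/\mu_1$. By (4), $F_b(x,x-c/\mu_1)\le x-c$, as needed.

For (ii), translation is immediate from (3). When $y\le x$, the value $F_b(x,y)$ is nondecreasing in each $b_j$, so by induction prices are nondecreasing in $b$. Apply both facts to $b-\eta\le\tilde b\le b+\eta$, where $\eta=\|b-\tilde b\|_\infty$. ∎

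**Proof of Lemma 2.** We induct on $j$. For $j=0$, Lemma 1 gives $p_t(q+D)\ge b_0+cD$, so the difference is at least $cD/2\ge\rho G/\mu_1$.

Let $j\ge1$ and $\theta=\rho^j$. We prove by backward induction on $t$ that, for all integers $q,d\ge0$,
$$p_t(q+jD+d)-p_t(q)\ge\theta\big(b_j+cd-p_t(q)\big).\tag{5}$$
Taking $d=D$ then proves the lemma.

If $t=T$ or $q=0$, the left side of (5) is at least $cD+cd$ and the right side is at most $\rho G+cd$. So (5) holds in these cases.

To pass from $t$ to $t-1$ with $q\ge1$, write
$$x=p_t(q'),\quad y=p_t(q'-1),\quad \bar x=p_t(q'+jD+d),\quad\bar y=p_t(q'+jD+d-1).$$
By (3), it suffices to show that
$$F(\bar x,\bar y)\ge(1-\theta)F(x,y)+\theta\big(b_j+c(d-1)\big).\tag{6}$$

*Case 1: $d\ge1$.* By (4), $F(\bar x,\bar y)\ge\bar y$ and $x\ge F(x,y)$. Applying (5) at $(t,q',d-1)$ gives (6).

*Case 2: $d=0$ and $y\le b_{j-1}$.* The lemma for $j-1$ gives $\bar y-y\ge\theta G/\mu_1$. Above $b_0$, the slope of $\Phi$ is at least $\mu_1$. Hence $F(\bar x,\bar y)\ge F(x,y)+\theta G$. Since $G\ge b_j-F(x,y)$, (6) follows.

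*Case 3: $d=0$ and $y>b_{j-1}$.* Put $\xi=(b_j-x)^+$ and $\zeta=(b_j-y)^+$. By (5) and monotonicity, $\bar x\ge x+\theta\xi$ and $\bar y\ge y+\theta\zeta$. On $[b_{j-1},b_j]$ the slope of $\Phi$ is $\mu_j$, so
$$F(\bar x,\bar y)\ge F(x,y)+\theta\big[(1-\mu_j)\xi+\mu_j\zeta\big].$$
The bracket equals $b_j-F(\min\{x,b_j\},\min\{y,b_j\})$, which is at least $b_j-F(x,y)$. This gives (6). ∎

**Proof of Proposition 1.** Applying Lemma 2 at the top breakpoint would give only the exponent $1/K$. We instead align the top breakpoints and use a comparison argument.

Translate $\tilde b$ so that $\tilde b_{K-1}=b_{K-1}$. This changes no decision, and now $\|b-\tilde b\|_\infty\le2\eta$. Write $p,\tilde p$ for the two price functions. Let $\rho=(4\eta/G)^{1/(K-1)}$ and $D=M/(K-1)$, so that $cD/2\ge\rho G/\mu_1\ge4\eta$.

Call a number *low* if it is at most $b_{K-2}+2\eta$. If $\tilde p_t(q)$ is low, then $p_t(q)\le b_{K-2}+4\eta$ by Lemma 1. Lemma 2 with $j=K-2$ then yields
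$$p_t(q+M)\ge\tilde p_t(q)+4\eta/\mu_1-2\eta\qquad\text{whenever $\tilde p_t(q)$ is low.}\tag{7}$$
We claim that
$$p_t(q+M)\ge\tilde p_t(q)\qquad\text{for all }t\le T,\ q\ge0.\tag{8}$$
At $t=T$ this holds because $cM\ge2\eta$. At $q=0$ it follows from (7), since $\tilde b_0$ is low.

For the induction step, let $x=\tilde p_t(q')$ and $y=\tilde p_t(q'-1)$. Let $\bar x=p_t(q'+M)\ge x$ and $\bar y=p_t(q'+M-1)\ge y$. The function $\Phi_{\tilde b}-\Phi_b$ is bounded in absolute value by $2\eta\mu_K\le\eta$, and it is constant on the numbers that are not low.

If $y$ is not low, neither is $x$, so $F_{\tilde b}(x,y)=F_b(x,y)\le F_b(\bar x,\bar y)$. If $y$ is low, then (7) and $y\ge b_0-2\eta$ give
$$F_b(\bar x,\bar y)\ge F_b(x,y)+\mu_1(4\eta/\mu_1-4\eta)\ge F_b(x,y)+2\eta\ge F_{\tilde b}(x,y).$$
By (3), this proves (8).

Finally, suppose $\tilde p_t(q)\ge\tilde b_j$. We must show that $p_t(q+M)\ge b_j$. If $j=K-1$, or if $\tilde p_t(q)$ is not low, this follows from (8). Otherwise (7) gives $p_t(q+M)\ge\tilde b_j+6\eta\ge b_j$. ∎

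## Appendix B: Proof of Theorem 1

We use two standard facts [14, Chapters 14–15].

- If two instances differ only in one mode's rewards, the Kullback–Leibler divergence between their histories equals the expected number of samples of that mode times the divergence of one sample.
- For any event $E$, the Bretagnolle–Huber inequality gives $\mathbb P^-(E)+\mathbb P^+(E^c)\ge\frac12\exp(-\mathrm{KL}(\mathbb P^-,\mathbb P^+))$.

**Step 1: The term $\sqrt n$.** Let $n$ jobs arrive at equally spaced times. Take $r_a=1/2+c/\mu_a$, and perturb $r_1$ by $\pm\varepsilon$ with $\varepsilon=1/(8\sqrt n)$. Let $N_a$ be the total number of completions in mode $a$.

The expected time spent in mode $a$ is $\mathbb EN_a/\mu_a$, so $\mathtt{VAL}\le n/2\pm\varepsilon\mathbb E^\pm N_1$. As the spacing grows, the value of the best fixed mode tends to $n/2+\varepsilon n$ under $+$ and to $n/2$ under $-$. The divergence between the two histories is at most 1. Testing the event $\{N_1>n/2\}$ gives regret at least $\kappa\sqrt n$ in one instance, once the spacing is large enough.

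It remains to prove the bound $\kappa\Psi$, since we may use whichever demand law gives the larger regret. If $K=2$, or if $S$ is at most a constant, then $\Psi\le C\sqrt S/g\le C\sqrt n$ and we are done. So assume that $K\ge3$ and that $S$ is large.

**Step 2: Rewards.** Multiply both $H$ and $g$ by a small constant $\kappa_0$. This preserves $g=cH$ and changes $S$ and $\Psi$ by constant factors. For a large constant $\Gamma$, set
$$\rho=(\Gamma^3S)^{-1/(3K-2)},\qquad L=\rho H,\qquad\varepsilon=\Gamma g\rho^{K-1}.$$
Then
$$\varepsilon L=g/\varepsilon^2=\Gamma^{-2/(3K-2)}\Psi.\tag{9}$$
Below, $C$, $\kappa$ and $O(\cdot)$ do not depend on $\Gamma$. We choose $\Gamma$ first and then take $S$ large. In particular, $\rho$ and $\varepsilon/g$ are small and $1\le L\le H$.

Any increasing vector $b$ is the breakpoint vector of the rewards defined by $\mu_ar_a=-\sum_{j<a}d_jb_j$. For these rewards, the *gap* of mode $a\in\{0,\dots,K\}$ at price $x$ is
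$$\Delta(x,a)=\Phi_b(x)-\mu_a(r_a+x)=\sum_{j\ge a}d_j(x-b_j)^++\sum_{j<a}d_j(b_j-x)^+.\tag{10}$$
Start from $b_j^\circ=-1/2+jg$. Define instances $+$ and $-$ by changing two entries:
$$b_{K-2}=b^\circ_{K-2}\pm\varepsilon,\qquad b_{K-3}=b^\circ_{K-3}\mp\varepsilon\, d_{K-2}/d_{K-3}.$$
The two reward vectors differ only in $r_{K-2}$, and by $O(\varepsilon)$. Each $r_a$ is a convex combination of the numbers $-b_j$, so it lies in $[1/4,3/4]$ when $\kappa_0$ is small. We take Bernoulli rewards with these means.

**Step 3: Demand.** Both instances have the following demand, whose progress the controller observes. Let $q_0=\lceil L/\delta\rceil$ and $\nu_j=(\mu_j+\mu_{j+1})/2$.

- *Stage 1.* At time 0, $q_0$ jobs arrive. The stage lasts until $\tau_1=\min\{\sigma,L\}$, where $\sigma$ is an exponential time of mean $H$ that is revealed only when it occurs.
- *Stage 2.* This stage is skipped if $\sigma<L$. Otherwise $\lceil\mu_{K-1}H\rceil$ jobs arrive at time $L$, and the stage lasts $H$ time units.
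- *Stage 3.* A level $J$ starts at $K-2$ and drops by one at rate $1/H$. A countdown $z$ starts at $q_0$ and decreases at speed $\nu_J$. The stage ends at the first time $\tau$ at which $z=0$ or $J=0$. If $z=0$, a last batch of $B=\lceil KH\rceil$ jobs arrives. If $J=0$, no more jobs arrive, and we put $B=0$.

The number of jobs is at most $CH$, which is at most $n$ for small $\kappa_0$. Stage 3 lasts at most $CL$, and $\tau\le CH$.

**Step 4: An accounting inequality.** For $s\le\tau$, define
$$P_s=\mathbb E\big[b_{J_\tau}+c(\tau-s)\mid\mathcal G_s\big].$$
For the unperturbed vector $b^\circ$, this process equals $b^\circ_{K-1}$ in Stage 1, falls linearly to $b^\circ_{K-2}$ in Stage 2, and equals $b^\circ_{J_s}$ in Stage 3. Indeed, the process just described has the right terminal value, and it has drift $-g/H=-c$ in every stage.

The conditional probability of a further drop of $J$ is always at most $C\rho$. Writing $P^\circ$ for the unperturbed process, we therefore have
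$$P_s=P_s^\circ\pm\varepsilon+O(\varepsilon\rho)\ \text{ in Stages 1 and 2},\qquad P_s=b_{J_s}+O(\varepsilon\rho)\ \text{ in Stage 3}.\tag{11}$$

Because demand is exogenous, $P_s+cs$ is a bounded martingale up to $\tau$ in the full history. Consider a job that arrives at $s_1<\tau$ and leaves at $s_2$. By optional stopping, its expected holding cost before $\tau$ is $\mathbb E[P_{s_1}-P_{s_2\wedge\tau}]$. Let $Q_\tau$ be the queue at time $\tau$ excluding the last batch, and let $a_s$ be the mode at time $s$. Summing over jobs, the expected payoff up to $\tau$ is a policy-independent constant plus
$$\mathbb E\Big[Q_\tau P_\tau-\int_0^\tau\Delta(P_s,a_s)\,ds\Big].$$

No jobs arrive after $\tau$. The optimal value of clearing $q$ jobs is $-\sum_{i=1}^q\phi(i)$, where
$$\phi(i)=\min_{a\ge1}\,(ci/\mu_a-r_a)\in[\,b_0+ci,\ b_0+ci/\mu_1].$$
Consequently $\mathtt{VAL}(\pi)\le v-\mathrm{Loss}(\pi)$, where $v$ does not depend on $\pi$ and
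$$\mathrm{Loss}(\pi)=\mathbb E\Big[\int_0^\tau\Delta(P_s,a_s)\,ds+\sum_{i=1}^{Q_\tau}\big(\phi(B+i)-P_\tau\big)\Big].\tag{12}$$
Equality holds if $\pi$ acts optimally after $\tau$.

Each term of the sum in (12) is nonnegative. If $B=0$, then $P_\tau=b_0$. Otherwise $\phi(B+i)\ge b_0+Kg\ge P_\tau$. Each term is also at most $Cg$, because $B+Q_\tau\le CH$.

**Step 5: A policy that knows the instance has small loss.** Let $\pi^*$ act as follows.

- In Stage 1, it uses mode $K$ under $+$ and mode $K-1$ under $-$. If $\bar\mu$ is that mode's rate, put $\chi=1-\bar\mu\tau_1/q_0\in[1-\delta/2,1]$.
- In Stage 2, it uses mode $K-1$.
- In Stage 3 at level $j$, it randomizes at each tick between modes $j$ and $j+1$, with mean rate $\chi\nu_j\in[\mu_j,\mu_{j+1}]$.
- After $\tau$, it acts optimally.

While the queue is nonempty, (10) and (11) bound the gap. It is zero in Stage 1. In Stage 2 it is $O(\varepsilon)$, and it is nonzero only within time $O(\varepsilon/c)$ of the two ends. In Stage 3 it is $O(\varepsilon\rho)$.

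Given the demand, the potential completions of $\pi^*$, including those lost to an empty queue, form a Poisson process. Let $\Xi$ be its largest deviation from its mean on $[0,\tau]$. Doob's inequality gives $\mathbb E\Xi\le C\sqrt H$.

Arrivals minus mean potential completions stay nonnegative, and in Stage 3 they lie in $[\chi z,\chi z+1]$. By the reflection formula, at most $\Xi$ potential completions are lost, and $Q_\tau\le z_\tau+1+2\Xi$. The expected time with an empty queue is thus at most $\mathbb E\Xi/\mu_1$, and the gap during that time is at most $Cg$.

If $z_\tau=0$, the sum in (12) is at most $Cg(1+2\Xi)$. If $J_\tau=0$, its first $q_0$ terms contribute a further $CcL^2$ at most. This second case needs $K-2$ drops within time $CL$, which has probability at most $C\rho^{K-2}$. Altogether,
$$\begin{aligned}\mathrm{Loss}(\pi^*)&\le C\big(\varepsilon^2/c+\varepsilon\rho L+\rho^{K-2}cL^2+g\sqrt H\big)\\&\le C\varepsilon L\big(\Gamma\rho^{K-2}+\rho+\Gamma^{-1}+\Gamma S^{1/2-\alpha}\big).\end{aligned}\tag{13}$$
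Since $K\ge3$, we have $\alpha>1/2$. The last bracket can therefore be made arbitrarily small by taking first $\Gamma$ and then $S$ large.

**Step 6: Every learner has large loss.** Condition on $\{\sigma\ge L\}$, which has probability at least $1/2$. Let $\mathbb P^\pm$ be the conditional laws of the history on $[0,L)$, and let $I_a$ be the time spent in mode $a$ during this interval. By (10) and (11):

- Under $+$, every mode other than $K$ has gap at least $\delta\varepsilon/2$.
- Under $-$, mode $K$ has gap at least $\delta\varepsilon/2$, and mode $K-2$ has gap at least $\delta g/2$.

Only mode $K-2$ distinguishes the instances, so $\mathrm{KL}(\mathbb P^-,\mathbb P^+)\le C\varepsilon^2\,\mathbb E^-I_{K-2}$. If this divergence exceeds 1, the loss under $-$ is at least $\kappa g/\varepsilon^2=\kappa\varepsilon L$. Otherwise,
$$\mathbb P^-(I_K\ge L/2)+\mathbb P^+(I_K<L/2)\ge\frac1{2e},$$
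and again one instance has loss at least $\kappa\varepsilon L$.

By Step 4, $\mathtt{Regret}_\pi\ge\mathrm{Loss}(\pi)-\mathrm{Loss}(\pi^*)$. By (13), this is at least $\kappa\varepsilon L/2$ for a suitable constant $\Gamma$ and all large $S$. Equation (9) completes the proof. ∎

## Appendix C: Proof of Theorem 2

We work in the truncated problem, which changes the regret by at most 2. For $u\in[0,1]^K$, write $V^u$ and $p^u$ for the values and prices with breakpoints $b(u)$. Let $Y_t$ be the queue just after tick $t$. For any policy, define its gap under $u$ by
$$\Delta_t^u=\Phi_{b(u)}\big(p_t^u(Q_t)\big)-\mu_{a_t}\big(u_{a_t}+p_t^u(Q_t)\big)\ge0,$$
with $u_0=0$. The gap vanishes when the queue is empty. By (2), for any $u$ known after tick $t-1$,
$$\mathbb E_{t-1}\Delta_t^u=V^u_{t-1}(Y_{t-1})-\mathbb E_{t-1}\big[V_t^u(Y_t)+\mu_{a_t}u_{a_t}-cQ_t\big].\tag{14}$$
Summing with $u=r$ shows that the regret is $\mathbb E\sum_{t\le T}\Delta_t^r$.

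**Step 1: Failure of the confidence bounds.** Draw $n$ rewards for each mode in advance. With probability at least $1-1/n$, for every $a$ and $k$, the mean of the first $k$ rewards of mode $a$ is within $w(k)$ of $r_a$. Call a tick *valid* if no sample mean observed before it violates this. At valid ticks,
$$l_a\le r_a\le u_a,\qquad u_a-l_a\le\omega(N_a):=\min\{1,2w(N_a)\},$$
where $\omega(0)=1$.

Every gap of the algorithm is at most $C$. To see this, consider the three kinds of decision.

- If $p_t^0(Q_t)\ge2/\delta$, then (1) and Lemma 1 give $p_t^r(Q_t)\ge1/\delta\ge b_{K-1}(r)$. So mode $K$ has zero gap.
- At the other ticks of Phase 1, the same facts give
$$0\le p_t^r(Q_t)-b_0(r)\le\min\{4/\delta,R\}\le Cg.\tag{15}$$
- In Phase 2, $\Delta_t^u=0$ and $|p_t^u-p_t^r|\le1/\delta$.

Given the rewards, the expected number of ticks with a nonempty queue is at most $n/\mu_1$. Invalid ticks therefore contribute at most $C$ in total.

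**Step 2: Phase 1.** Suppose a pending mode $a$ is sampled at a valid tick. A mode $a^*$ of largest mean satisfies $u_{a^*}>\max_il_i-R$. It is therefore pending or has at least $m$ samples, and in both cases $N_{a^*}\ge N_a$. Since $u_a>l_{a^*}-R$, we get
$$r_{a^*}-r_a\le\min\{1,R+2\omega(N_a)\}\le Cg+2\omega(N_a).$$
Together with (15), this gives
$$\Delta_t^r\le\mu_K\big(p_t^r(Q_t)-b_0(r)\big)+\mu_a(r_{a^*}-r_a)\le C\big(g+\omega(N_a)\big).$$
Each such tick yields a completion with conditional probability at least $\mu_1$, and at most $K\min\{m,n\}$ completions occur in pending modes. The sum of $\omega(N_a)$ over all completions is at most $C\sqrt{n\log n}$. Hence the valid ticks of Phase 1 contribute at most
$$C\big(g\min\{m,n\}+\sqrt{n\log n}\big).\tag{16}$$

**Step 3: Phase 2 stays close to an optimal queue.** A mode that stops being pending never becomes pending again. The valid ticks of Phase 2 thus form an interval $[t_0,t_1]$, and whether $t$ belongs to it is known after tick $t-1$. If the interval is empty, it contributes nothing.

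We first discard irrelevant information. At a reachable state $q\le A_t$, Lemma 1 gives $p_t^u(q)\le b_0(u)+R/2$. So the capped breakpoints
$$\hat b_j(u)=\min\{b_j(u),\,b_0(u)+R\}$$
produce the same prices and decisions as $b(u)$ at all reachable states. Their spread is at most $\min\{R,2/\delta\}\le Cg$, and they obey the Lipschitz bound (1).

Moreover, $\hat b(u)$ is unchanged if we lower a coordinate with $u_a\le\max_iu_i-R$. This is because the line $\mu_a(u_a+x)$ is nonpositive for $x\le b_0(u)+R$.

A mode with fewer than $m$ samples at $t_0$ satisfies $u_a\le\max_ir_i-R\le\max_iu_i-R$ throughout $[t_0,t_1]$. We may therefore replace its upper bound by $r_a$ without changing any decision. Let $u(t)$ be the resulting vector at tick $t$. On $[t_0,t_1]$ it is nonincreasing in $t$, and
$$r\le u(t)\le r+\varepsilon,\qquad\varepsilon:=2w(m)\le3g\max\{1,S\}^{-\alpha/2}.\tag{17}$$

Now start a second queue $Y^*$ with $Y^*_{t_0-1}=Y_{t_0-1}$. Run it under the optimal policy for $r$, with the same arrivals, ticks and marks. Apply Proposition 1 to $\hat b(r)$ and $\hat b(u(t))$ in both orders. We take $\eta=\varepsilon/\delta$ and $G=Cg$, with $C$ large enough for both hypotheses to hold. This gives an integer
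$$M\le C\big(1+H(\varepsilon/g)^{1/(K-1)}\big)\tag{18}$$
with the following property: whenever one queue is exactly $M$ longer than the other, it is served at least as fast. If the shorter queue is empty, this is trivially true.

The difference between the queues changes by at most one per tick, and with shared marks it cannot grow beyond $M$. Hence $|Y_t-Y_t^*|\le M$ for $t_0-1\le t\le t_1$.

**Step 4: The regret of Phase 2.** Put
$$W_t^u=V_t^u-V_t^r,\qquad Z_t(u)=W_t^u(Y_t)-W_t^u(Y_t^*).$$
Subtracting (14) for $u=u(t)$ from (14) for $r$ gives
$$\mathbb E_{t-1}[\Delta_t^r-\Delta_t^u]=\mathbb E_{t-1}\big[\mu_{a_t}(u_{a_t}-r_{a_t})+W_t^u(Y_t)-W_{t-1}^u(Y_{t-1})\big].$$
This identity holds for each of the two queues. For the algorithm, $\Delta_t^u=0$. For the second queue, $\Delta_t^r=0$, $\Delta_t^u\ge0$ and $u\ge r$, so $W^u(Y^*)$ has nonpositive expected increment. Therefore the algorithm's gap satisfies
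$$\mathbb E_{t-1}\Delta_t^r\le\mathbb E_{t-1}\big[\mu_{a_t}\omega(N_{a_t})+Z_t(u(t))-Z_{t-1}(u(t))\big],$$
where the first term is zero when the queue is empty. Summed over $[t_0,t_1]$, the first term has expectation at most $C\sqrt{n\log n}$, as in Step 2.

Since $Z_{t_0-1}\equiv0$, the remaining terms sum to
$$Z_{t_1}(u(t_1))+\sum_{t=t_0}^{t_1-1}\big[Z_t(u(t))-Z_t(u(t+1))\big].$$
Now $Z_t(r)=0$. Also, $Z_t(u)-Z_t(u')$ is a sum of at most $M$ price differences. By (1) and Lemma 1, its absolute value is at most $M\|u-u'\|_1/\delta$. Since $u(t)$ is nonincreasing and stays above $r$, the displayed sum is at most
$$M\|u(t_0)-r\|_1/\delta\le MK\varepsilon/\delta .$$

**Step 5: Conclusion.** Combining Steps 1–4 with (17) and (18), and using $\alpha K/(2K-2)=1-\alpha$, we obtain
$$\mathtt{Regret}\le C\Big(\sqrt{n\log n}+g\min\{m,n\}+gH\max\{1,S\}^{\alpha-1}\Big).$$
If $S\ge1$, then $gm\le C\Psi\log n$ and $gHS^{\alpha-1}=\Psi$.

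If $S<1$, then $gH=\sqrt{SH}\le\sqrt n$. In this case either $H=n$, so that $gn\le\sqrt n$, or $g=1$, so that $gm\le C\log n$. The theorem follows in both cases. ∎
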